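\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\smax}{smax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Adaptation to the Effective Loss Range\\ in Prediction with Limited Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{TS18}: with one extra observation per round, their SODA algorithm has regret that scales with the unknown effective range $\varepsilon$ of the losses. The algorithm and its learning rate are unchanged. The main observation is that, after a shift of the potential, lowering the learning rate can only lower the potential. There are then no costs of rate changes to estimate and sum. The proof also needs no tail bound and no case distinction. For $K$ actions and $T$ rounds it gives expected regret at most $3\varepsilon\sqrt{(K-1)T\log_2 K}+4(K-1)\ln K$. This implies the original bound for all $K$, $T$ and $\varepsilon$, improves its leading constant, and removes its $\tilde O(\varepsilon K\sqrt[4]{T})$ term.
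\end{abstract}

\section{Introduction}

In \emph{prediction with limited advice} \citep{SBCA14} a learner repeatedly plays one of $K$ actions and sees the losses of only a few of them. One kind of ``easy'' data in this game is a loss sequence with small \emph{effective range}, meaning that the losses within each round differ by at most $\varepsilon$. Under full information the regret can be made proportional to $\varepsilon$ \citep{CBMS07}, while under bandit feedback it cannot \citep{GL16}. \citet{CBS18} recovered the scaling for bandits by giving the learner side information about the losses.

\citet{TS18} showed that it is enough to observe one action besides the one played. Their \emph{Second Order Difference Adjustments} (SODA) algorithm knows neither $\varepsilon$ nor the horizon $T$, and their Theorem~1 bounds its expected regret by
\begin{align}
 4\varepsilon\sqrt{(K-1)\ln K}\sqrt{T+(K-1)\sqrt T\left(2+\sqrt{\ln\big(\sqrt T(K-1)\big)/2}\right)}+4(K-1)\ln K. \label{original}
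\end{align}
We know of no proof of this theorem other than theirs. \citet{ERCMG26} also exploit small loss differences with two observations per round, but they use a different algorithm that is tuned with known bounds on those differences.

Most of the work in the original proof is caused by the learning rate, which changes over time and is random. For the changes, the potential is differentiated in the rate, the derivative is rewritten with a KL-divergence and integrated, and a separate lemma sums the resulting costs. For the randomness, observation counts are dominated by binomial variables and controlled by a union bound, Hoeffding's inequality and a tuned cutoff. The case where the rate is capped is treated separately. We replace the first of these arguments by one factorization, equation~\eqref{key}, and the second by the inequality $2^u\le 1+u$ on $[0,1]$. The separate case disappears.

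The other ingredients are known. The one-round estimate at a fixed rate is the one used by \citet{TS18}, following \citet{CBMS07} and \citet{Win17}. Handling a decreasing rate by Jensen's inequality goes back to \citet{ACBG02}; see \citet{Che10} for a concise version and \citet{GSE14} for a discussion. Bounding an expected maximum through exponential moments is a textbook method \citep[Section~2.5]{BLM13}. Our contribution is the shift that makes the Jensen argument work for SODA, where a change of rate also rescales all past second order corrections, together with the sharper bound that results.

Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:algo} recalls SODA. The bound is stated in Section~\ref{sec:results} and proved in full in Section~\ref{sec:proofs}.

\section{Problem Setting}\label{sec:setting}

There are $K\ge2$ actions, indexed by $[K]=\{1,\dots,K\}$, and action $a$ has loss $\ell_t^a\in[0,1]$ in round $t$. In each round the learner plays an action $A_t$ and names a second action $B_t$. It sees both $\ell_t^{A_t}$ and $\ell_t^{B_t}$, and pays only the first.

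\subsubsection*{Adversarial losses}
The adversary is \emph{oblivious}, so the $\ell_t^a$ are arbitrary numbers chosen in advance. The \emph{expected regret} after $T\ge1$ rounds is
\begin{align*}
 \mathcal R_T:=\max_{a\in[K]}\E\left[\sum_{t=1}^T\big(\ell_t^{A_t}-\ell_t^a\big)\right].
\end{align*}

\subsubsection*{Effective loss range}
The range of round $t$ is $\varepsilon_t:=\max_{a,a'}|\ell_t^a-\ell_t^{a'}|$, and the \emph{effective loss range} is $\varepsilon:=\max_{t\le T}\varepsilon_t$.

\section{Algorithm}\label{sec:algo}

The definitions in this section are those of \citet{TS18}. SODA estimates the difference between the loss of $a$ and that of the action played by
\begin{align}
 x_t(a):=(K-1)\,\mathbf 1(B_t=a)\big(\ell_t^{B_t}-\ell_t^{A_t}\big), \label{estimator}
\end{align}
which they denote by $\widetilde{\Delta\ell}_t^a$. It keeps the sums $D_t(a):=\sum_{s\le t}x_s(a)$ and $S_t(a):=\sum_{s\le t}x_s(a)^2$. Its learning rate and sampling distribution are
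\begin{align}
 \eta_t&:=\min\left\{\sqrt{\frac{\ln K}{\max_a S_{t-1}(a)+(K-1)^2}},\ \frac1{2(K-1)}\right\}, \label{rate}\\
 p_t(a)&\propto\exp\big(-\eta_tD_{t-1}(a)-\eta_t^2S_{t-1}(a)\big). \label{p}
\end{align}

\begin{algorithm}[h]
 Start from $D_0=S_0=0$\;
 \For{$t=1,2,\dots$}{
  Compute $\eta_t$ and $p_t$ from \eqref{rate} and \eqref{p}\;
  Sample $A_t\sim p_t$, then sample $B_t$ uniformly from $[K]\setminus\{A_t\}$\;
  Play $A_t$ and read the losses of $A_t$ and $B_t$\;
  With $x_t$ from \eqref{estimator}, set $D_t=D_{t-1}+x_t$ and $S_t=S_{t-1}+x_t^2$ coordinatewise\;
 }
 \caption{SODA \citep{TS18}}
\end{algorithm}

\section{Main Results}\label{sec:results}

We state the bound with the ranges of the individual rounds, since this takes no extra work.

\begin{theorem}\label{thm:main}
For every $K\ge2$, every $T\ge1$ and every oblivious adversary, \emph{SODA} has
\begin{align*}
 \mathcal R_T\le 3\sqrt{(K-1)(\log_2K)\sum_{t=1}^T\varepsilon_t^2}+4(K-1)\ln K.
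\end{align*}
\end{theorem}

Since $\varepsilon_t\le\varepsilon$ and $3/\sqrt{\ln2}<3.61$, the theorem gives
\begin{align*}
 \mathcal R_T\le 3.61\,\varepsilon\sqrt{(K-1)T\ln K}+4(K-1)\ln K.
\end{align*}
The quantity added to $T$ under the root in \eqref{original} is positive, so the original theorem follows with its exact constants. The leading term is within a factor $O(\sqrt{\ln K})$ of the $\Omega(\varepsilon\sqrt{KT})$ lower bound of \citet[Theorem~2]{TS18}.

\section{Proofs}\label{sec:proofs}

Throughout this section $n:=K-1$, $L:=\ln K$ and $V:=\sum_{t=1}^T\varepsilon_t^2$. We write $\E_t$ for expectation given the first $t-1$ rounds. All random variables below take finitely many values.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with what the definitions say about the estimators and the rates. Given the past and $A_t$, each $a\ne A_t$ is chosen as $B_t$ with probability $1/n$. So $x_t(a)$ has conditional mean $\ell_t^a-\ell_t^{A_t}$ and conditional second moment $n(\ell_t^a-\ell_t^{A_t})^2$. Both formulas also hold for $a=A_t$, where $x_t(a)=0$. Averaging over $A_t\sim p_t$ gives
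\begin{align}
 \mathcal R_T=\max_a\E[-D_T(a)],\qquad \E_t\Big[\sum_ap_t(a)x_t(a)\Big]=0,\qquad \E_t\big[x_t(a)^2\big]\le n\varepsilon_t^2. \label{moments}
\end{align}
The rates are non-increasing, and $\eta_1=1/(2n)$ because $L>1/4$. Since $|x_t(a)|\le n$, we have $S_t(a)\le S_{t-1}(a)+n^2$, and \eqref{rate} gives
\begin{align}
 |\eta_tx_t(a)|\le\tfrac12,\qquad \eta_t^2S_t(a)\le L. \label{small}
\end{align}

The first lemma bounds the regret in terms of the final learning rate, and the second controls that rate.

\begin{lemma}\label{lem:regret}
$\mathcal R_T\le 3\,\E[L/\eta_{T+1}]-2nL$.
\end{lemma}

\begin{lemma}\label{lem:rate}
$\E[L/\eta_{T+1}]\le\sqrt{nV\log_2K}+2nL$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}}
Together the lemmas give $\mathcal R_T\le3\sqrt{nV\log_2K}+6nL-2nL$. \hfill$\square$

\medskip
Both lemmas use the soft maximum of a vector $v\in\mathbb R^K$ at rate $\eta>0$,
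\begin{align}
 \smax_\eta(v):=\frac1\eta\ln\Big(\frac1K\sum_ae^{\eta v(a)}\Big)\ \ge\ \max_av(a)-\frac L\eta. \label{smax}
\end{align}
It is non-decreasing in each coordinate of $v$. It is also non-decreasing in $\eta$, by Jensen's inequality for the concave map $y\mapsto y^{\eta'/\eta}$, where $0<\eta'\le\eta$.

\subsection{Proof of Lemma~\ref{lem:regret}}

For $t\ge0$ define
\begin{align*}
 v_t(a):=-D_t(a)-\eta_{t+1}S_t(a)-\frac L{\eta_{t+1}},\qquad \Phi_t:=\smax_{\eta_{t+1}}(v_t).
\end{align*}
The last term of $v_t$ is the shift. It is the same for all actions, so $p_t(a)\propto e^{\eta_tv_{t-1}(a)}$. Its purpose is the factorization
\begin{align}
 \big(v_{t-1}(a)-x_t(a)-\eta_tx_t(a)^2\big)-v_t(a)=(\eta_t-\eta_{t+1})\left(\frac L{\eta_t\eta_{t+1}}-S_t(a)\right)\ge0, \label{key}
\end{align}
where both factors are non-negative by $\eta_{t+1}\le\eta_t$ and \eqref{small}. The two monotonicity properties of $\smax$ now give
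\begin{align*}
 \Phi_t&\le\smax_{\eta_t}\big(v_{t-1}-x_t-\eta_tx_t^2\big)\\
 &=\Phi_{t-1}+\frac1{\eta_t}\ln\sum_ap_t(a)\,e^{-\eta_tx_t(a)-\eta_t^2x_t(a)^2}
 \ \le\ \Phi_{t-1}-\sum_ap_t(a)x_t(a).
\end{align*}
The last step uses $e^{z-z^2}\le1+z$ for $z=-\eta_tx_t(a)\ge-\frac12$,\footnote{This is Lemma~1 of \citet{CBMS07}. To check it, note that $\ln(1+z)-z+z^2$ vanishes at $0$ and has derivative $z(1+2z)/(1+z)$, which has the sign of $z$ for $z>-\frac12$.} followed by $\ln y\le y-1$. By \eqref{moments} the last sum has mean zero, so $\E[\Phi_T]\le\Phi_0=-L/\eta_1=-2nL$. Finally, \eqref{smax} and $\eta_{T+1}^2S_T(a)\le L$ show that for every $a$,
\begin{align*}
 -D_T(a)=v_T(a)+\eta_{T+1}S_T(a)+\frac L{\eta_{T+1}}\le\Phi_T+\frac{3L}{\eta_{T+1}}.
\end{align*}
Taking expectations and maximizing over $a$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rate}}

Let $Y:=\smax_{\ln2}(S_T/n^2)=\log_2\big(\frac1K\sum_a2^{S_T(a)/n^2}\big)\ge0$. By convexity $2^u\le1+u$ on $[0,1]$, so \eqref{moments} gives
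\begin{align*}
 \E_t\big[2^{x_t(a)^2/n^2}\big]\le1+\varepsilon_t^2/n\le e^{\varepsilon_t^2/n}.
\end{align*}
The tower rule yields $\E[2^{S_T(a)/n^2}]\le e^{V/n}$ for each $a$, and then $\E[Y]\le V/(n\ln2)$ by Jensen's inequality.

By \eqref{smax}, $\max_aS_T(a)/n^2\le Y+\log_2K$. Also $1+\log_2K\le2\log_2K\le4L$. Hence \eqref{rate} gives
\begin{align*}
 \frac L{\eta_{T+1}}=n\sqrt{L\max\Big\{\max_a\frac{S_T(a)}{n^2}+1,\ 4L\Big\}}\le n\sqrt{L(Y+4L)}\le n\sqrt{LY}+2nL.
\end{align*}
The lemma follows, because $\E[n\sqrt{LY}]\le n\sqrt{L\,\E[Y]}\le\sqrt{nV\log_2K}$. \hfill$\square$

\section{Discussion}

We have proved the adversarial regret bound for SODA, in a stronger form, by two uses of the soft maximum. The reason behind \eqref{key} is that $\eta S+(\ln K)/\eta$ decreases in $\eta$ as long as $\eta^2S\le\ln K$, and SODA keeps its rate in this region for all actions at once. The shift amounts to normalizing the sum of the weights by $K^2$, where the original potential normalizes it by $K$. With that normalization the potential is a supermartingale, across changes of rate as well.

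\citet{TS18} also prove a lower bound and a bound for i.i.d.\ losses. Those are separate results, which we neither use nor reprove. Our argument does not settle whether the factor $\sqrt{\ln K}$ between the upper and lower bounds is necessary for SODA.

\end{document}
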